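# On the convergence rate of a modified Perry-type projection method: regularization, backtracking and the condition number √5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Perry-type projection method of Koorapetse, Kaelo and Kooepile-Reikeletseng adds a small constant $\phi$ to the denominator of its spectral parameter. In this paper, the effect of this constant is studied for $\mu$-strongly monotone, $L$-Lipschitz equations, scaled so that the spectral parameter is never reset. The method converges R-linearly if $L/\mu\le\sqrt5$. With the published values of the other parameters, no larger bound works for every $\phi$. If $L/\mu<\sqrt5$ and the mapping has a Jacobian without real eigenvalues at the solution, the total relative progress in $N$ iterations has the exact order $\phi N+J_N$, where $J_N$ counts rejected trial steps. On a linear system with $L/\mu<1.06$, the published parameters lead to more than $10^6$ iterations, whereas $\phi=0$ leads to at most 19. A different first trial step gives a linear rate independent of $\phi$, with no bound on $L/\mu$.

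**Mathematics Subject Classification.** 65K05, 65K10, 90C06, 90C30.

**Keywords.** Monotone equations, Perry's conjugate gradient method, projection technique, spectral parameter, convergence rate.

## 1. Introduction

In this paper, we study how fast a Perry-type projection method solves

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $\Omega$ is closed and convex. Write $F_k=F(x_k)$. Methods based on the technique of Solodov and Svaiter [9] choose a trial point $z_k=x_k+\alpha_kd_k$ and set

$$x_{k+1}=P_\Omega\left[x_k-h_k\frac{F(z_k)}{\|F(z_k)\|}\right],\qquad h_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|}. \tag{1.2}$$

A widely used rule, found in Li and Li [5], accepts a step $\alpha$ when

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{1.3}$$

Zhang and Zhou [12] combined the projection step with the spectral quotient of Barzilai and Borwein [1], regularized by a positive shift. Koorapetse *et al.* [4] computed such a quotient on the last trial segment, with a shift $\phi$. They inserted it into a direction of Perry type [8], building on [6, 10]. Related spectral Perry directions were recently proposed by Hamiss *et al.* [2].

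Linear convergence is asserted in [4, Theorem 4.2] under Lipschitz continuity and the bound $\psi\operatorname{dist}(x,\Omega^*)\le\|F(x)\|^2$ near each point of the solution set $\Omega^*$. These hypotheses give $\psi\operatorname{dist}(x,\Omega^*)\le L^2\operatorname{dist}(x,\Omega^*)^2$. Hence $\Omega^*$ is open as well as closed, and $F\equiv0$. The rate of the method is therefore not settled there.

Linear rates are known for other acceptance rules. Kimiaei *et al.* [3] obtain one under a local error bound, with safeguarded directions and a test without the factor $\|F(x_k+\alpha d_k)\|$. Yoon *et al.* [11] obtain one for strongly monotone mappings when $d_k=-F_k$ and $\|F(z_k)-F_k\|$ is at most a fixed fraction of $\|F_k\|$. Both rules keep the ratio $F(z_k)^Td_k/F_k^Td_k$ away from zero at every iteration. Rule (1.3) does not, so those arguments do not apply.

We ask a question which, to our knowledge, has not been considered: *what does the shift $\phi$, set to $10^{-5}$ in [4], do to the rate?* Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz, and suppose that the spectral parameter is never reset (Assumption 3.1). An exact balance identity leads to the following answers.

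- If $L/\mu\le\sqrt5$, convergence is R-linear. If $L/\mu<\sqrt5$, then $O(\phi^{-1}\log(1/\epsilon))$ iterations give accuracy $\epsilon$ (Theorem 4.1).
- If the Jacobian at the solution exists and has no real eigenvalue, the only sources of sustained progress are $\phi$ and the *rejected* trial steps (Theorem 4.2).
- Suppose the solution is interior and the Jacobian there is $a(I+B)$, with $B$ skew-symmetric, nonsingular and $\|B\|\le1/3$. For backtracking factor $1/2$ and small $\phi$, every infinite run has the asymptotic factor $1-\phi/a+O(\phi^2)$ (Theorem 4.3).
- With the other parameters as in [4], any bound on $L/\mu$ above $\sqrt5$ allows the rate $1/k$ when $\phi$ is small (Theorem 4.5).
- Changing the first trial step removes both defects (Theorem 4.6).

The algorithms are described in the next section. Section 3 contains the balance identity and global convergence, and Section 4 contains the rates. A test problem is worked out in Section 5, and Section 6 concludes.

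## 2. Motivation and the algorithm

We first recall the direction of [4]. Let

$$s_k=z_k-x_k,\quad y_k=F(z_k)-F_k,\quad r_k=\frac{s_k^Ty_k}{\|s_k\|^2},\quad w_k=y_k+(\phi+\|F_k\|)s_k.$$

Put $\lambda_0=1$. Put $\lambda_{k+1}=1/(r_k+\phi)$ if this number lies in $[\kappa,1]$, and $\lambda_{k+1}=1$ otherwise. With $\Pi_k$ the orthogonal projector onto $F_k^\perp$, the directions are $d_0=-F_0$ and

$$d_{k+1}=-\lambda_{k+1}F_{k+1}+\frac{F_{k+1}^T(\lambda_{k+1}w_k-s_k)}{w_k^Td_k}\,\Pi_{k+1}d_k. \tag{2.1}$$

**Algorithm 1** (the method of [4]).

1. Choose $x_0\in\Omega$, $\sigma,\phi>0$, $\kappa\in(0,1]$, $\rho\in(0,1)$ and a tolerance $\epsilon$. Set $k=0$.
2. Stop if $\|F_k\|\le\epsilon$. Otherwise compute $d_k$.
3. Let $j_k\ge0$ be the least integer such that $\alpha_k=\rho^{j_k}$ satisfies (1.3). Set $z_k=x_k+\alpha_kd_k$.
4. Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\epsilon$. Otherwise apply (1.2), increase $k$ and return to Step 2.

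The number of trial steps rejected in the first $N$ iterations is $J_N=\sum_{k<N}j_k$. We write

$$d_k=-\lambda_k(F_k+v_k),\quad v_k\perp F_k,\qquad t_k=\frac{\|v_k\|}{\|F_k\|},\qquad e_k(\alpha)=\frac{F(x_k+\alpha d_k)^Td_k}{F_k^Td_k},$$

and $e_k=e_k(\alpha_k)$. In this notation, (1.3) reads

$$e_k(\alpha)\ge\sigma\alpha\lambda_k(1+t_k^2)\|F(x_k+\alpha d_k)\|, \tag{2.2}$$

and

$$h_k\|F(z_k)\|=e_k\alpha_k\lambda_k\|F_k\|^2. \tag{2.3}$$

An exact line search has $e_k=0$, and then the hyperplane used in (1.2) passes through $x_k$. Now $1/r_k$ is the exact step for the secant model on the last trial segment. If the iterate hardly moves, the next line search is thus almost exact, and the iterate hardly moves again. The shift $\phi$ supplies the remaining margin. This observation motivates our analysis and the following variant.

**Algorithm 2.** In Step 3 of Algorithm 1, use $\alpha_k=\rho^{j_k}/(2(1+t_k^2))$.

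## 3. Global convergence

In Sections 3 and 4 we take $\epsilon=0$ and consider runs that do not terminate.

**Assumption 3.1.**

(i) *$F$ has a zero $x^*\in\Omega$, and for all $x,y\in\mathbb R^n$,*
$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|.$$

(ii) *$\mu\ge1$, $0<\phi\le1$ and $L+\phi\le1/\kappa$.*

Part (ii) ensures that $\lambda_{k+1}=1/(r_k+\phi)$ for all $k$. In particular, $1/(L+1)\le\lambda_k\le1$. Let $K\ge0$ be a constant such that, for all $x,y$,

$$(F(x)-F(y))^T(x-y)\ge\frac{\|F(x)-F(y)\|\,\|x-y\|}{\sqrt{1+K^2}}. \tag{3.1}$$

One may always take $K=\sqrt{L^2/\mu^2-1}$. We set

$$D_k=\|x_k-x^*\|,\qquad\Delta_k=1-\frac{D_{k+1}^2}{D_k^2},\qquad\ell_k=-\ln(1-e_k).$$

Unless stated otherwise, $c$ and $C$ are positive constants, varying from line to line, that depend only on $\mu,L,\rho,\sigma$ and an upper bound for $D_0$. They do not depend on $\phi$, $n$ or $\Omega$.

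**Lemma 3.2** (balance identity). *Under Assumption 3.1, both algorithms satisfy*

$$1-e_k=\alpha_k\lambda_kr_k(1+t_k^2). \tag{3.2}$$

*For Algorithm 1 and every $N$,*

$$\sum_{k<N}\left[\ell_k+\ln(1+t_k^2)\right]=J_N\ln\frac1\rho+\sum_{k<N}\ln\left(1+\frac\phi{r_k}\right)+\ln\lambda_N. \tag{3.3}$$

*Proof.* We have $F_k^Td_k=-\lambda_k\|F_k\|^2$ and

$$y_k^Td_k=\alpha_kr_k\|d_k\|^2=\alpha_kr_k\lambda_k^2(1+t_k^2)\|F_k\|^2,$$

which gives (3.2). Since $1/r_k=\lambda_{k+1}(1+\phi/r_k)$, taking logarithms yields

$$\ell_k+\ln(1+t_k^2)=j_k\ln\frac1\rho+\ln\left(1+\frac\phi{r_k}\right)+\ln\frac{\lambda_{k+1}}{\lambda_k}.$$

Summation gives (3.3). □

**Lemma 3.3.** *Let Assumption 3.1 hold, let $y_k^\perp=y_k-r_ks_k$, and let $\vartheta_k$ be the angle between $s_k$ and $-F_{k+1}$. For both algorithms,*

$$v_{k+1}=-\frac{F_{k+1}^T(y_k^\perp+\|F_k\|s_k)}{(r_k+\phi+\|F_k\|)\|s_k\|^2}\,\Pi_{k+1}s_k, \tag{3.4}$$

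$$t_{k+1}\le\frac{Kr_k\sin^2\vartheta_k+\|F_k\|\,|\sin\vartheta_k\cos\vartheta_k|}{r_k+\phi+\|F_k\|}. \tag{3.5}$$

*In particular, $t_k\le L/\mu$ for all $k$.*

*Proof.* Equation (3.4) follows from (2.1) and the identities

$$\lambda_{k+1}w_k-s_k=\lambda_{k+1}(y_k^\perp+\|F_k\|s_k),\qquad w_k^Ts_k=(r_k+\phi+\|F_k\|)\|s_k\|^2.$$

By (3.1), $\|y_k^\perp\|\le Kr_k\|s_k\|$. Since $y_k^\perp\perp s_k$, we have $|F_{k+1}^Ty_k^\perp|\le\|F_{k+1}\|\|y_k^\perp\|\sin\vartheta_k$. Also $\|\Pi_{k+1}s_k\|=\|s_k\|\sin\vartheta_k$. This proves (3.5). Its right side is at most $\max\{K,1/2\}$, and we may take $K\le L/\mu$. □

The first estimate below is the usual projection inequality [9], with the strong monotonicity term retained.

**Lemma 3.4.** *Under Assumption 3.1, both algorithms are well defined and satisfy*

$$\|x_{k+1}-x_k\|\le h_k\le D_k\sqrt{\Delta_k},\qquad cD_k\le\|s_k\|\le CD_k,\qquad\Delta_k\ge c\,\ell_k. \tag{3.6}$$

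*Moreover, $D_k$ decreases to zero.*

*Proof.* Assumption 3.1 gives $F(z_k)^T(z_k-x^*)\ge\mu L^{-2}\|F(z_k)\|^2$. Since $P_\Omega$ is nonexpansive, $\|x_{k+1}-x_k\|\le h_k$ and

$$\begin{aligned}D_{k+1}^2&\le D_k^2-h_k^2-2h_k\frac{F(z_k)^T(z_k-x^*)}{\|F(z_k)\|}\\&\le D_k^2-h_k^2-2\mu L^{-2}h_k\|F(z_k)\|.\end{aligned} \tag{3.7}$$

Thus $D_k\le D_0$ and $h_k^2\le\Delta_kD_k^2$.

By Lemma 3.3, $cD_k\le\|d_k\|\le CD_k$. Hence $\|F(z')\|\le C$ at every trial point $z'=x_k+\alpha'd_k$. If $\alpha'$ is rejected, then

$$\lambda_k\|F_k\|^2=(F(z')-F_k)^Td_k-F(z')^Td_k<(L+\sigma C)\alpha'\|d_k\|^2,$$

so $\alpha'\ge c$. In both algorithms the first trial step lies in $[c,1]$. The line search therefore terminates with $\alpha_k\ge c$, and the bounds on $\|s_k\|$ follow.

By (2.2) and (3.2), $0<e_k\le1-c$, so $e_k\le\ell_k\le Ce_k$. Equations (2.3) and (3.7) now give $\Delta_k\ge ce_k\ge c\ell_k$. Finally, (1.3) gives $h_k\ge\sigma\|s_k\|^2\ge cD_k^2$. Hence $D_{k+1}^2\le D_k^2-cD_k^4$, and $D_k\to0$. □

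## 4. Convergence rate

The right side of (3.3) is shared between the progress terms $\ell_k$ and the Perry terms $\ln(1+t_k^2)$. We first show that the Perry terms cannot absorb all of it when $K\le2$.

**Theorem 4.1.** *Let Assumption 3.1 and (3.1) hold with $K\le2$. Then Algorithm 1 satisfies*

$$\sum_{k<N}\Delta_k\ge c(\phi N+J_N)-C,\qquad D_N\le CD_0\,e^{-c(\phi N+J_N)}. \tag{4.1}$$

*For $K<2$, the constants may also depend on $K$, but not on $\phi$. For $K=2$, they may depend on $\phi$. In particular, convergence is R-linear if $L/\mu\le\sqrt5$, or if $F$ is a gradient and $L/\mu\le9+4\sqrt5$.*

*Proof.* Regard the right side of (3.5) as a function of $\vartheta_k$. It is Lipschitz with constant 2. We have $\sin^2(\arctan t)\le t/2$ and $\sin(\arctan t)\cos(\arctan t)\le t$. The value of this function at $\arctan t_k$ is therefore at most

$$\frac{Kr_k/2+\|F_k\|}{r_k+\phi+\|F_k\|}\,t_k\le\varrho\,t_k,\qquad\varrho=1-\frac{1-K/2+\phi}{L+1+LD_0}<1.$$

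The angle between nonzero vectors $u,u'$ is at most $\pi\|u-u'\|/\|u\|$. The angle between $s_k$ and $-F_k$ is $\arctan t_k$. By the triangle inequality for angles and (3.6),

$$|\vartheta_k-\arctan t_k|\le\pi\frac{\|F_{k+1}-F_k\|}{\|F_k\|}\le\frac{\pi L}\mu\sqrt{\Delta_k}. \tag{4.2}$$

Thus $t_{k+1}\le\varrho t_k+2\pi(L/\mu)\sqrt{\Delta_k}$. Since $t_0=0$, Minkowski's inequality gives

$$\sum_{k<N}t_k^2\le\left(\frac{2\pi L}{\mu(1-\varrho)}\right)^2\sum_{k<N}\Delta_k.$$

Together with (3.6), this bounds the left side of (3.3) by $C(1-\varrho)^{-2}\sum_{k<N}\Delta_k$. The right side of (3.3) is at least

$$J_N\ln\frac1\rho+\frac{\phi N}{L+1}-\ln(L+1).$$

This proves the first inequality in (4.1). The second follows from $D_N^2\le D_0^2\exp(-\sum_{k<N}\Delta_k)$.

If $L/\mu\le\sqrt5$, then $\sqrt{L^2/\mu^2-1}\le2$. For a gradient, [7, Theorem 2.1.12] gives $(\mu+L)s^Ty\ge\mu L\|s\|^2+\|y\|^2$ whenever $s=x-x'$ and $y=F(x)-F(x')$. Hence (3.1) holds with $K=(L-\mu)/(2\sqrt{\mu L})$, which is at most 2 when $L/\mu\le9+4\sqrt5$. □

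The same identity gives a converse.

**Theorem 4.2.** *Let Assumption 3.1 hold. Suppose that $F$ is differentiable at $x^*$ and that $A=F'(x^*)$ has no real eigenvalue. Then Algorithm 1 satisfies*

$$\sum_{k<N}\Delta_k\le C_1(\phi N+J_N)+C_2\quad\text{for all }N,$$

*where $C_1$ depends only on $A$, $L$ and $\rho$, and $C_2$ depends on the run.*

*Proof.* Let $b>0$ be the minimum over $p\in[0,1]$ of the least singular value of $I-pA$. By Lemma 3.4 and differentiability,

$$F(z_k)=F_k-\alpha_k\lambda_kA(F_k+v_k)+o(\|F_k\|).$$

Let $k$ be large. If $t_k\le b/(4L)$, then $\|F(z_k)\|\ge b\|F_k\|/2$. By (2.3) and $D_{k+1}\ge D_k-h_k$,

$$\Delta_k\le2h_k/D_k\le4Le_k/b\le4L\ell_k/b.$$

If $t_k>b/(4L)$, then

$$\Delta_k\le1\le\frac{\ln(1+t_k^2)}{\ln(1+b^2/(16L^2))}.$$

In both cases, $\Delta_k$ is at most a fixed multiple of the nonnegative summand on the left of (3.3). The right side of (3.3) is at most $J_N\ln(1/\rho)+\phi N$. □

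When both theorems apply and $K<2$, the total progress $\sum_{k<N}\Delta_k$ has the order $\phi N+J_N$, up to an additive constant. Eventual acceptance of the unit step, usually a sign of fast convergence, then forces a mean progress of order $\phi$. The next theorem shows that this can happen from every starting point. Its Jacobians include those of well-conditioned regularized bilinear saddle problems.

**Theorem 4.3.** *Let Assumption 3.1 hold, with $\rho=1/2$ and $x^*\in\operatorname{int}\Omega$. Suppose that $F'(x^*)=a(I+B)$, where $B^T=-B$, $\|B\|\le1/3$ and the least singular value $b$ of $B$ is positive. There are $\eta_0,C_3>0$, depending only on $b$, with the following property. If $\eta=\phi/a\le\eta_0$, then every infinite run of Algorithm 1 has $\alpha_k=1$ for all large $k$, and*

$$\limsup_{k\to\infty}\left|\frac{\|F_{k+1}\|}{\|F_k\|}-(1-\eta)\right|\le C_3\eta^2.$$

*Proof.* Terms $o(1)$ vanish as $k\to\infty$, and the constants in $O(\cdot)$ depend only on $b$.

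By (3.6), $y_k=a(I+B)s_k+o(\|s_k\|)$. Hence $r_k\to a$ and $a\lambda_k\to1/(1+\eta)$. Since $Bs_k\perp s_k$, (3.4) gives

$$t_{k+1}\le\frac{|F_{k+1}^TBs_k|}{\|F_{k+1}\|\|s_k\|}\sin\vartheta_k+o(1)\le\frac13\sin^2\vartheta_k+o(1). \tag{4.3}$$

For $\alpha\in\{1,1/2\}$, the computation of (3.2) gives $e_k(\alpha)=1-\alpha(1+t_k^2)/(1+\eta)+o(1)$. The right side of (2.2) tends to zero. Thus $\alpha_k\in\{1,1/2\}$ for large $k$, and

$$\alpha_k=1\ \Rightarrow\ t_k^2\le\eta+o(1),\qquad\alpha_k=\tfrac12\ \Rightarrow\ t_k^2\ge\eta-o(1). \tag{4.4}$$

The projection $P_\Omega$ is eventually inactive. In examining iteration $k$, we divide all vectors by $\|F_k\|$. Put $q=a\alpha_k\lambda_k$ and $p=as_k=-q(F_k+v_k)$. Then

$$F(z_k)=F_k+(I+B)p+o(1),\qquad F_{k+1}=F_k-\theta(I+B)F(z_k)+o(1), \tag{4.5}$$

where $\theta=-F(z_k)^Tp/\|F(z_k)\|^2=qe_k/\|F(z_k)\|^2$.

Suppose first that $\alpha_k=1/2$ for all large $k$. Write $\approx$ and $\lesssim$ for relations valid up to $O(\eta)+o(1)$. Then $q\approx1/2$ and $t_k\lesssim1/3$, so

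$$\|p\|^2\approx\frac{1+t_k^2}4\lesssim\frac5{18},\qquad qe_k\approx\frac{1-t_k^2}4\gtrsim\frac29.$$

The Cauchy–Schwarz inequality gives $\theta\|F(z_k)\|\le\|p\|$ and $\theta\le\|p\|^2/(qe_k)\lesssim5/4$. Consequently,

$$\|F_{k+1}\|\gtrsim1-\frac{\sqrt{10}}3\sqrt{\frac5{18}}=\frac49,\qquad\|I-\theta(I+B)\|^2\le(1-\theta)^2+\frac{\theta^2}9\le1.$$

Substituting $F_k\approx-2p-v_k$ in (4.5), we obtain

$$F_{k+1}\approx-2p+\theta(I-B^2)p-(I-\theta(I+B))v_k.$$

Both $p$ and $B^2p$ are orthogonal to $Bp$. Hence $|F_{k+1}^TBp|\lesssim t_k\|p\|/3$, and (4.3) gives $t_{k+1}\lesssim\frac34t_k$. It follows that $\limsup t_k=O(\eta)$, which contradicts (4.4) for small $\eta$. So $\alpha_k=1$ infinitely often.

Now take a large $k$ with $\alpha_k=1$. Then $t_k\le2\sqrt\eta$, $0<e_k\le2\eta$ and

$$F(z_k)=-BF_k+O(\eta+t_k)+o(1).$$

For small $\eta$, this gives $\|F(z_k)\|\ge b/2$, and so $\|F_{k+1}-F_k\|=O(\eta)+o(1)$. The first inequality in (4.2) and (4.3) yield $t_{k+1}=O(\eta)+o(1)$. Thus $t_{k+1}^2<\eta/2$, and $\alpha_{k+1}=1$ by (4.4).

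By induction, all later steps are unit steps, with $t_k=O(\eta)+o(1)$ and $e_k=\eta+O(\eta^2)+o(1)$. Therefore

$$F_{k+1}=F_k+\eta\,\frac{(I+B)BF_k}{\|BF_k\|^2}+O(\eta^2)+o(1).$$

Since $F_k^T(I+B)BF_k=-\|BF_k\|^2$, the result follows. □

In particular, the factor $\phi^{-1}$ in the iteration bound from Theorem 4.1 cannot be improved. To show that the constant $\sqrt5$ cannot be improved either, we identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 4.4.** *Let Assumption 3.1 hold with $\Omega=\mathbb C$. Write $d_k=-\lambda_kF_k(1+i\tau_k)$ and $\chi_k=\arg(-s_k/F_{k+1})$. Then*

$$\tau_{k+1}=\frac{\operatorname{Im}(y_k/s_k)\sin^2\chi_k-|F_k|\sin\chi_k\cos\chi_k}{r_k+\phi+|F_k|}. \tag{4.6}$$

*Suppose also that $F(x)=a(1+iK)x$ at all points used in iteration $k$. For a trial step $\alpha$, put $q=a\alpha\lambda_k$, $f_k=|F_k|/a$ and*

$$e=1-q(1+\tau_k^2),\qquad W=1-q(1+iK)(1+i\tau_k),\qquad Z=1-\frac{qe(1+iK)}{\overline W}. \tag{4.7}$$

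*The step passes (1.3) if and only if $e\ge\sigma(1-e)|W|f_k$. For the accepted step, $F(z_k)=WF_k$, $F_{k+1}=ZF_k$, $y_k/s_k=a(1+iK)$ and $\chi_k=\arg((1+i\tau_k)/Z)$.*

*Proof.* Rotate so that $F_{k+1}$ is a negative real number. Then $s_k=|s_k|e^{i\chi_k}$, $\Pi_{k+1}s_k=i|s_k|\sin\chi_k$ and $y_k^\perp=i\operatorname{Im}(y_k/s_k)s_k$. Substitution in (3.4) gives (4.6).

In the linear case, the trial residual is $WF_k$, and the test is (2.2). By (2.3), the update (1.2) becomes $x_{k+1}=x_k-e\alpha_k\lambda_kF_k/\overline W$. The remaining formulas follow. □

**Theorem 4.5.** *Let $\rho=1/2$, $\sigma\le10^{-2}$, $\kappa\le1/6$ and $\gamma>\sqrt5$. For every sufficiently small $\phi>0$, there are a $C^\infty$ mapping on $\Omega=\mathbb R^2$, satisfying Assumption 3.1 with $L/\mu<\gamma$, and a starting point for which Algorithm 1 gives*

$$\lim_{k\to\infty}k\|F_k\|\in(0,\infty).$$

*Proof.* **Step 1: the mapping.** For small $\nu>0$, define

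$$\omega=-\frac\nu{120},\qquad\zeta=\nu e^{i\omega},\qquad a=2-\frac{\operatorname{Re}\zeta}{20},\qquad\eta=\frac\phi a,\qquad\tau_*=\sqrt{1+2\eta},$$

$$K=\frac{2(1+\eta)^2}{\tau_*},\qquad A=a(1+iK),\qquad x_0=20+\frac\zeta A,\qquad A_0=\frac{40}{x_0}.$$

As $\phi,\nu\to0$, we have $A\to2+4i$ and $A_0\to2$. Choose a smooth $\xi:[0,\infty)\to[0,1]$ that equals 1 near zero, vanishes on $[10,\infty)$ and satisfies $r|\xi'(r)|\le\varsigma$. Such a function exists for every $\varsigma>0$. Set

$$F(x)=\big(A_0+(A-A_0)\xi(|x|)\big)x.$$

Its Jacobian is multiplication by a point of the segment $[A_0,A]$, plus a matrix of norm at most $\varsigma|A-A_0|$. Thus $\mu$ and $L$ can be taken close to $2-4\varsigma$ and $2\sqrt5+4\varsigma$. Fix $\varsigma$, and with it $\xi$, so that $\mu>1$, $L<5$ and $L/\mu<\gamma$ for all small $\phi$ and $\nu$.

**Step 2: the first iteration.** We have $F_0=40$. The residual at the unit trial point is close to $-40$, so that step is rejected. The step $1/2$ gives $z_0=\zeta/A$ and $F(z_0)=\zeta$. It is accepted because $\cos\omega\ge20\sigma$.

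Hence $s_0=-20$ and $y_0/s_0=2-\zeta/20$, so $r_0=a$. Furthermore,

$$x_1=\zeta/A-20i\,e^{i\omega}\sin\omega=O(\nu).$$

As $\phi,\nu\to0$, we get $F_1/\nu\to1+i(2+4i)/6=(1+i)/3$. Thus $\chi_0\to-\pi/4$, and (4.6) gives $\tau_1\to10/21>0.45$.

Since $D_k\le D_1$ and $\|d_k\|\le(1+L/\mu)LD_k$, all later iterates and trial points are $O(\nu)$. They lie in the disc where $F(x)=Ax$. In particular, $\lambda_k=1/(a+\phi)$ for all $k\ge1$.

**Step 3: a scalar recursion.** Let $\tau\in[0.45,\tau_*]$. In (4.7), the unit step has $e<0$, and the step $1/2$ has

$$e=\frac{\tau_*^2-\tau^2}{2(1+\eta)}.$$

For the latter step, put $H_\eta(\tau)=K\sin^2\chi/(1+\eta)$, where $\chi=\arg((1+i\tau)/Z)$. At $\tau=\tau_*$ we have $Z=1$, and so $H_\eta(\tau_*)=\tau_*$. Let $\delta_k=\tau_*-\tau_k$. Whenever $\alpha_k=1/2$, (4.6) becomes

$$\delta_{k+1}=m_\eta(\tau_k)\delta_k+g_kf_k, \tag{4.8}$$

where

$$m_\eta(\tau)=\frac{\tau_*-H_\eta(\tau)}{\tau_*-\tau},\qquad g_k=\frac{H_\eta(\tau_k)+\sin\chi_k\cos\chi_k}{1+\eta+f_k}.$$

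At $\eta=0$, direct calculation gives

$$Z=1-\frac{(1-\tau^2)(5+4\tau+3i\tau)}{2(5+8\tau+5\tau^2)} \tag{4.9}$$

and $\chi=\arg(X+iY)\in(0,\pi/2)$, where

$$X=5+12\tau+12\tau^2+4\tau^3+3\tau^4,\qquad Y=8\tau+12\tau^2+12\tau^3+4\tau^4.$$

Since $1-H_0=(X^2-Y^2)/(X^2+Y^2)$, we obtain

$$m_0(\tau)=\frac{(5+9\tau+9\tau^2+\tau^3)(X+Y)}{X^2+Y^2}>0$$

and

$$\frac{(1-m_0)(X^2+Y^2)}{\tau^2}=-\frac{25}\tau-17+39\tau+191\tau^2+289\tau^3+249\tau^4+113\tau^5+25\tau^6.$$

The last expression is increasing and is positive at $\tau=0.45$. Hence $0<m_0<1$ and $\tau\le H_0(\tau)\le1$ on $[0.45,1]$.

The function $m_\eta(\tau)$ is the average of $H_\eta'$ over $[\tau,\tau_*]$, so it is jointly continuous in $(\eta,\tau)$. For small $\phi$ and $\nu$, we therefore have, throughout $[0.45,\tau_*]$,

$$0<m_\eta\le\bar m<1,\qquad0.4\le g_k\le2,\qquad|W|\le3,$$

with a fixed $\bar m$.

**Step 4: the rate.** We claim that $\tau_k\ge0.45$ and $\delta_k\ge0.4f_k$ for all $k\ge1$. This holds for $k=1$ by Step 2. If it holds for $k$, the step $1/2$ has $e\ge\delta_k/2\ge0.2f_k$ and is accepted. Since $f_k=|A|D_k/a$ decreases, (4.8) gives

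$$0.4f_{k+1}\le\delta_{k+1}\le\bar m(\tau_*-0.45)+2f_1\le\tau_*-0.45$$

for small $\nu$. This proves the claim.

By Lemma 3.4, $f_k\to0$, and then $\delta_k\to0$ by (4.8). Let $Z_k=F_{k+1}/F_k$. We have $|Z_k|=1-(\Lambda+o(1))\delta_k$, where $\Lambda$ is the derivative of $|Z|$ at $\tau_*$. By (4.9), $\Lambda=1/2$ at $\eta=0$, so $\Lambda>0$ for small $\eta$.

The ratios $u_k=\delta_k/f_k$ satisfy $u_{k+1}=(m_\eta(\tau_k)u_k+g_k)/|Z_k|$. Here $m_\eta(\tau_k)\to m_*<1$, $g_k\to g_*>0$ and $|Z_k|\to1$. Hence $u_k\to u_*=g_*/(1-m_*)>0$, and

$$\frac1{f_{k+1}}-\frac1{f_k}=\frac{1-|Z_k|}{|Z_k|f_k}\to\Lambda u_*.$$

Thus $kf_k\to1/(\Lambda u_*)$. □

Both kinds of slow convergence disappear if only the first trial step is changed.

**Theorem 4.6.** *Under Assumption 3.1, Algorithm 2 satisfies $D_N\le CD_0e^{-cN}$, with constants independent of $\phi$ and with no restriction on $L/\mu$.*

*Proof.* By (3.2), $1-e_k\le\lambda_kr_k/2\le\lambda_k/(2\lambda_{k+1})$. Hence $\sum_{k<N}\ell_k\ge N\ln2-\ln(L+1)$. The result follows from $\Delta_k\ge c\ell_k$. □

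## 5. A test problem

We use the parameters of [4], namely $\sigma=10^{-4}$, $\rho=0.5$, $\phi=\kappa=10^{-5}$ and $\epsilon=10^{-6}$. The iteration counts below are proved in exact arithmetic; no machine experiments are reported.

**Problem 1.** Let $n$ be even and $\Omega=\mathbb R^n$. For $j=1,\dots,n/2$, the components of $F$ are

$$[F(x)]_{2j-1}=x_{2j-1}-\tfrac13x_{2j},\qquad[F(x)]_{2j}=\tfrac13x_{2j-1}+x_{2j}.$$

Here $\mu=1$ and $L=\sqrt{10}/3<1.06$.

**Proposition 5.1.** *From any $x_0$ with $\|F_0\|=1/2$, Algorithm 1 needs more than $10^6$ iterations on Problem 1. Algorithm 2 needs at most 19, and so does Algorithm 1 with $\phi=0$.*

*Proof.* On $\mathbb C^{n/2}$, the mapping is multiplication by $1+i/3$. The iterates stay in the complex line through $x_0$, so Lemma 4.4 applies with $a=1$ and $K=1/3$.

At $k=0$, the unit step has $e=0$ and is rejected. The step $1/2$ is accepted and gives $Z=1/2$ and $\tau_1=0$. If $\phi=0$, the formulas remain valid and this pattern repeats, so $\|F_{19}\|=2^{-20}<10^{-6}$.

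Let $\phi=10^{-5}$ and $k\ge1$. Then $f_k\le1/4$, and (4.6) gives

$$|\tau_{k+1}|\le\chi_k^2/3+|\chi_k|/5. \tag{5.1}$$

Suppose that $|\tau_k|\le\phi$. In Algorithm 1, the unit step has $q=1/(1+\phi)$ and

$$e=\frac{\phi-\tau_k^2}{1+\phi}\ge0.99\phi,\qquad|W+i/3|\le2.2\phi.$$

It is accepted, since $\sigma|W|f_k\le0.84\phi$. Formula (4.7) gives $|Z-1+\phi(1-3i)|\le\phi/100$. Thus $|Z|\ge1-1.01\phi$ and $|\chi_k|\le4.1\phi$. By (5.1), $|\tau_{k+1}|\le\phi$, which closes the induction. For $1\le k\le10^6+1$, we obtain

$$\|F_k\|\ge\tfrac14e^{-10.2}>9\cdot10^{-6},\qquad\|F(z_k)\|\ge0.33\|F_k\|>10^{-6}.$$

Neither stopping test is met.

In Algorithm 2, the first trial step has $q=1/(2(1+\phi)(1+\tau_k^2))$ and $e\ge1/2$, so it is accepted. If $|\tau_k|\le\phi$, then (4.7) gives $|Z-1/2|\le1.1\phi$ and $|\chi_k|\le3.3\phi$. The induction closes by (5.1), and $\|F_{19}\|\le\frac12(0.5001)^{19}<10^{-6}$. □

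This behaviour is consistent with the good results reported in [4]. Problems 1 and 3–7 there map constant vectors to constant vectors and are started from constant vectors, so those runs are one-dimensional. In one dimension, $x_{k+1}=P_\Omega[z_k]$ and $F(z_k)=e_kF_k$, so a small $e_k$ is a small contraction factor. In Theorem 4.3, the contraction factor is close to $1-e_k$ instead.

## 6. Conclusion

In this paper, a balance identity was used to determine how the shift $\phi$ enters the rate of a modified Perry-type projection method. For strongly monotone Lipschitz equations with an inactive spectral reset, the method converges R-linearly up to the condition number $\sqrt5$. This bound is sharp, uniformly in $\phi$, for the published values of the other parameters. Below it, the worst-case dependence of the iteration count on $\phi$ is of order $1/\phi$, and a modified first trial step removes that dependence.

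We have not treated an active reset. We have also not determined the sharp threshold for other backtracking factors, or whether $9+4\sqrt5$ is sharp for gradients.
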